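\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}

\title{The Security Ratio of Seed-Based Lattice Watermarking\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seed-based watermarks hide a message in the Gaussian input of a diffusion model. For their scheme SSB, Gesny and Giboulot give a closed formula for the number of observations that a principal component analysis (PCA) needs to attack the key. They derive it from a security criterion under which one Marchenko--Pastur interval must contain another. We reprove the formula in a few lines: after taking square roots, the criterion compares two centres and two radii. The argument gives a necessary and sufficient condition for all parameters and sample sizes, and it reveals a sign condition missing from the original statement. The formula was also presented as the number of observations needed to forge better than chance. We show that this stronger reading is false. Indeed, every SSB system admits an estimator that beats chance with one observation.
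\end{abstract}

\section{Introduction}

A seed-based watermark alters the noise from which a diffusion model generates an image, and is read by inverting the generation. Tree-Ring~\cite{tree} introduced the approach. Gaussian Shading~\cite{gs} and the pseudorandom-code watermark of~\cite{prc} store a codeword in the signs of the seed. The Secure Seed-Based (SSB) scheme of Gesny and Giboulot~\cite{ssb} stores it along secret directions, with a lattice rule related to quantization index modulation~\cite{qim}.

Secret directions can be estimated. PCA is a classical tool for doing so~\cite{cff}, and the Marchenko--Pastur law has been used to assess its reach~\cite{fjam}. The main result of~\cite{ssb}, its Proposition~4, belongs to this line. Suppose that a fraction $\alpha$ of the $L$ seed dimensions carries the codeword, each with variance $\sigma^2$. The result says that SSB resists PCA up to $\eta L$ observations, where
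\begin{equation}\label{eq:eta}
\eta=\left(\frac{1-\sqrt{\alpha}\,\sigma}{1-\sigma}\right)^2 .
\end{equation}
The proof in~\cite[Appendix D.5]{ssb} expands the covariance into products of projectors, solves an endpoint equation for $\sigma>1$, treats $\sigma\le1$ by analogy, and evaluates two series of truncated Gaussian moments. The same authors later applied their criterion to a post-hoc scheme~\cite{snw}. We know of no other derivation.

Security has two meanings in~\cite{ssb}. In the proof of~\eqref{eq:eta}, it means an inclusion of spectral intervals. In the general framework, it means that a forger does no better than chance, in the spirit of Bas and Furon~\cite{bf}. Section~\ref{sec:model} separates the two.

We make three contributions. First, we give a short proof of~\eqref{eq:eta} under the first meaning. It keeps the outline of the original, but a change of basis replaces the covariance calculation, one inequality covers both $\sigma>1$ and $\sigma\le1$, and no moment has to be evaluated. Second, we determine when the full empirical covariance has an outlier. Third, we disprove the statement under the second meaning. \textbf{We therefore do not prove Proposition~4 of~\cite{ssb} as a guarantee against forgery, since in that sense it is false.} The short proof is Appendix~\ref{app:main} and does not depend on the other results.

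\section{Separating the spectrum from the attack}\label{sec:model}

\paragraph{Threat model} Alice fixes a secret key, and a user is assigned a codeword $c\in\{0,1\}^{M'}$. Eve knows the system and observes $N$ independent seeds $z_1,\dots,z_N\in\R^L$ carrying $c$. She estimates the key and embeds $c$ with her estimate. Throughout, $1\le M'\le L$ and $\alpha=M'/L$.

\subsection{The SSB system}

A key is a matrix $U\in\R^{L\times M'}$ with $U^\top U=I$.\footnote{The text of~\cite{ssb} asks for columns that sum to one, but its decoder and its covariance calculation use orthonormality. The latter is the stated convention in~\cite{snw}.} The decoder applies $\Lambda_\Delta(x)=\frac12\big(1+(-1)^{\lfloor x/\Delta\rfloor}\big)$ to each coordinate of $U^\top z$. We write $D_U$ for the set of seeds decoded as $c$.

Fix $\Delta>0$ and $0\le\delta\le\Delta$. Put $a_k=2k\Delta$ and $b_k=a_k+\Delta$, and let $\Phi$ be the standard Gaussian distribution function. A scalar $X$ is drawn in two steps. One picks $k\in\mathbb Z$ with probability $P_k=2(\Phi(b_k)-\Phi(a_k))$. One then samples a standard Gaussian truncated to the central subinterval of $[a_k,b_k]$ of length $\delta$, or takes the midpoint if $\delta=0$. In the limiting $(\infty,\infty)$ system, $X$ is the absolute value of a standard Gaussian and the decoder reads signs. In all cases $X$ is nonconstant and has Gaussian tails. We denote its mean by $\mu$ and its variance by $\sigma^2>0$.

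Let $s_i=2c_i-1$. A watermarked seed, whose law we call $\Q_{(U,c)}$, is
\begin{equation}\label{eq:seed}
z=U\,(s_1X_1,\dots,s_{M'}X_{M'})^\top+(I-UU^\top)G ,
\end{equation}
where the $X_i$ are copies of $X$, $G\sim\mathcal N(0,I_L)$, and all are independent. We distinguish the empirical covariance from the empirical second moment:
\[
\widehat C=\frac1N\sum_{j=1}^N(z_j-\E z)(z_j-\E z)^\top,
\qquad
\widehat\Sigma=\frac1N\sum_{j=1}^N z_jz_j^\top .
\]
The analysis in~\cite{ssb} identifies the two. Since~\eqref{eq:eta} involves the variance of $X$, it concerns $\widehat C$.

\subsection{Spectral versus spoofing security}

With $x_+=\max(x,0)$, the Marchenko--Pastur interval for $N$ observations in dimension $n$ is
\[
S_n=\Big[\big(1-\sqrt{n/N}\big)_+^2,\ \big(1+\sqrt{n/N}\big)^2\Big].
\]

\begin{definition}[Spectral security, {\cite[Appendix D.5]{ssb}}]\label{def:spec}
An SSB system is spectrally secure at $N$ observations if $\sigma^2S_{M'}\subseteq S_L$.
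\end{definition}

For $N\ge L$ these are exactly the intervals of~\cite{ssb}. For $N<L$ we have added the positive part, which accounts for the zero eigenvalues. Without it, the inclusion would fail at $N=M'<L$ even for $\sigma=1$.

\paragraph{Problem} Definition~\ref{def:spec} mentions neither an estimator nor the decoder, so it need not say whether Eve can forge. That question belongs to a second definition.

\begin{definition}[Spoofing ratio, {\cite[Definition 3]{ssb}}]\label{def:spoof}
For a key estimator $\psi$, let $p_\psi(N)$ be the probability that a seed drawn from $\Q_{(\psi(z_1,\dots,z_N),c)}$ lies in $D_U$. The spoofing ratio against $\psi$ is
\[
\frac1L\min\big\{N\ge1: p_\psi(N)>2^{-M'}\big\},\qquad \min\emptyset=+\infty.
\]
\end{definition}

\section{Theoretical analysis}

By the \emph{proportional limit} we mean $L\to\infty$ with $(\Delta,\delta)$ fixed, $M'/L\to\alpha>0$ and $N/L\to\rho\in(0,\infty)$. Convergence is then in probability, and each $S_n$ stands for its limit.

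\subsection{The security ratio}

After a square root and a rescaling, $S_n$ becomes the interval with centre $\sqrt N$ and radius $\sqrt n$. This is the familiar way to describe extreme singular values~\cite{ver}. The watermark moves the centre to $\sigma\sqrt N$ and changes the radius from $\sqrt L$ to $\sigma\sqrt{M'}$. Inclusion holds as long as the loss of radius covers the shift.

\begin{proposition}[SSB security ratio]\label{prop:main}
Consider any $(\Delta,\delta)$-SSB system, key and codeword.
\begin{enumerate}
\item[(i)] The covariance of a seed has eigenvalue $\sigma^2$ on the span of $U$ and $1$ on its orthogonal complement. In the proportional limit, the extreme eigenvalues of $U^\top\widehat CU$ converge to the endpoints of $\sigma^2S_{M'}$. For unwatermarked seeds, those of $\widehat C$ converge to the endpoints of $S_L$.
\item[(ii)] For all $L$, $M'$ and $N>0$, the system is spectrally secure if and only if
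\begin{equation}\label{eq:key}
|1-\sigma|\sqrt N\le\sqrt L-\sigma\sqrt{M'} .
\end{equation}
If $\sqrt\alpha\,\sigma\le1$, this says exactly that $N\le\eta L$, with $\eta$ given by~\eqref{eq:eta} and $\eta=+\infty$ when $\sigma=1$. If $\sqrt\alpha\,\sigma>1$, it holds for no $N$.
\end{enumerate}
\end{proposition}

The last case is missing from~\cite{ssb}, where the sign is lost on squaring. The numerator of~\eqref{eq:eta} should thus be $(1-\sqrt\alpha\,\sigma)_+$. For example, numerical evaluation gives $\sigma^2\approx1.005$ for $(1.6,0)$-SSB. With $\alpha=1$, formula~\eqref{eq:eta} returns $1$, although the inclusion never holds.

\paragraph{Capacity and fidelity} The other two quantities studied in~\cite{ssb} can be read off in the same coordinates. White Gaussian noise of variance $\tau^2$ adds a $\mathcal N(0,\tau^2)$ variable to each $s_iX_i$, so a bit flips with probability
\[
1-\sum_{k\in\mathbb Z}\E\Big[\Phi\Big(\frac{b_k-X}{\tau}\Big)-\Phi\Big(\frac{a_k-X}{\tau}\Big)\Big].
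\]
This is~\cite[Proposition 2]{ssb} without its factor $2$, which must be dropped because the $P_k$ already sum to one. The Gaussian law with the mean and covariance of~\eqref{eq:seed} is a product of the laws $\mathcal N(s_i\mu,\sigma^2)$ and of standard Gaussians. The Kullback--Leibler divergence from $\mathcal N(0,I_L)$ to this law is therefore $\frac{M'}2[(1+\mu^2)\sigma^{-2}+\log\sigma^2-1]$, the value in~\cite[Proposition 3]{ssb}. As noted there, the divergence to $\Q_{(U,c)}$ itself is infinite.

\subsection{The limits of the formula}

\paragraph{Outliers} The interval $\sigma^2S_{M'}$ describes a diagonal block of $\widehat C$. Eve sees the whole matrix, whose off-diagonal blocks also move the eigenvalues. We say that $\widehat C$ \emph{has an outlier} if, for some fixed $\varepsilon>0$ and with probability tending to one, it has an eigenvalue at distance more than $\varepsilon$ from $S_L$. Limiting spectra of this kind are classical~\cite{sc}, but a direct argument suffices here.

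\begin{proposition}[Outliers of the full covariance]\label{prop:out}
In the proportional limit with $0<\alpha<1$, the matrix $\widehat C$ has an outlier if and only if either $\sigma>1$, or $\sigma<1$ and $\rho>1$.
\end{proposition}

For $(\infty,\infty)$-SSB with $\alpha=1/2$, outliers thus appear once $\rho>1$, whereas $\eta\approx2.09$.

The uncentred matrix reveals more. Let $w=Us/\sqrt{M'}$ and let $\bar z$ be the sample mean. Then $\lambda_{\max}(\widehat\Sigma)\ge\langle w,\bar z\rangle^2$, and $\langle w,\bar z\rangle$ has mean $\mu\sqrt{M'}$ and variance $\sigma^2/N$. So $\lambda_{\max}(\widehat\Sigma)$ diverges in the proportional limit whenever $\mu\ne0$, even if $\sigma=1$. For $(1.6,0)$-SSB, numerically $\mu\approx0.458$.

\paragraph{Spoofing with PCA} A PCA estimator returns orthonormal eigenvectors for the $M'$ largest eigenvalues of $\widehat\Sigma$, in decreasing order, with ties broken by any measurable rule. It must also choose their signs. Let $\psi_{\rm rand}$ choose them by independent fair coins. Let $\psi_{\rm or}$ do the same, except that it orients the first column $\hat u_1$ so that $s_1\langle\hat u_1,z_1\rangle\ge0$.

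\begin{proposition}[PCA spoofing ratios]\label{prop:pca}
For $(\infty,\infty)$-SSB with any key and codeword, the spoofing ratio is $+\infty$ against $\psi_{\rm rand}$ and $1/L$ against $\psi_{\rm or}$.
\end{proposition}

Here $\sigma^2=1-2/\pi$, so~\eqref{eq:eta} gives $1\le\eta<\infty$. For $L\ge2$, the formula is the spoofing ratio of neither estimator, and for $\psi_{\rm or}$ it is not even a lower bound. This disproves~\cite[Proposition 4]{ssb} under Definition~\ref{def:spoof}.

\paragraph{Perfect security} If Eve may use any estimator, no choice of lattice helps. This includes the regime $\sigma=1$, called perfectly secure in~\cite{ssb}.

\begin{proposition}[One observation beats chance]\label{prop:one}
For every $(\Delta,\delta)$-SSB system with $L\ge2$ and every codeword $c$, there is a randomized estimator $\psi$ with $p_\psi(1)>2^{-M'}$ for every key.
\end{proposition}

We claim neither that this estimator is efficient nor that its advantage is large. Definition~\ref{def:spoof} counts any positive advantage as a break.

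\section{Conclusion}

The security ratio of SSB follows from comparing two centres and two radii. With its sign corrected, it is the exact point at which the spectrum on the secret subspace leaves the range of unwatermarked data. In general it is neither the point at which outliers appear nor the point at which forgery beats chance. A guarantee against arbitrary forgers would have to tolerate a small advantage and bound its growth with $N$. We leave that question open.

\appendix

\section{Results used}\label{app:cited}

Let $A$ be an $n\times N$ real matrix with independent entries of mean $0$ and variance $1$. Let $W=AA^\top/N$, and let $n,N\to\infty$ with $n/N\to y\in(0,\infty)$. Limits are in probability.

\paragraph{Identically distributed entries~\cite{by}} If the entries share a fixed law with finite fourth moment, then $\lambda_{\max}(W)\to(1+\sqrt y)^2$ and $\lambda_{\min}(W)\to(1-\sqrt y)_+^2$.

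This is the random matrix input that~\cite{ssb} also takes as known. We use it only to say what the intervals describe. Proposition~\ref{prop:main}(ii) relies on no cited result.

\paragraph{Independent entries~\cite[Theorem 2.10]{bekyy}} If, for each $p$, the $p$-th absolute moments of the entries are uniformly bounded, then $\lambda_{\max}(W)\to(1+\sqrt y)^2$. If also $y<1$, then $\lambda_{\min}(W)\to(1-\sqrt y)^2$.

We use this only for Proposition~\ref{prop:out}.

\section{Proofs}

\subsection{Proposition~\ref{prop:main}: SSB security ratio}\label{app:main}

\begin{proof}
(i) Let $u_1,\dots,u_{M'}$ be the columns of $U$, and complete $s_1u_1,\dots,s_{M'}u_{M'}$ to an orthonormal basis. By~\eqref{eq:seed}, the coordinates of $z$ in this basis are independent: $M'$ copies of $X$, followed by $L-M'$ standard Gaussians. This gives the covariance. The limits follow from~\cite{by}, applied to $M'\times N$ copies of $(X-\mu)/\sigma$ and to $L\times N$ standard Gaussians.

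(ii) The intervals $S_L$ and $\sigma^2S_{M'}$ are the images under $x\mapsto x_+^2/N$ of
\[
J=\big[\sqrt N-\sqrt L,\ \sqrt N+\sqrt L\big],
\qquad
J'=\sigma\big[\sqrt N-\sqrt{M'},\ \sqrt N+\sqrt{M'}\big].
\]
We have $J'\subseteq J$ exactly when the distance between the centres is at most the radius of $J$ minus that of $J'$. This is~\eqref{eq:key}.

It remains to check that inclusion of the images forces $J'\subseteq J$. If $N\ge L$, both intervals lie in $[0,\infty)$, where the map is injective. If $N<L$, write $J=[rb,b]$ and $J'=[r'b',b']$. Then $r<0$, and $r'\ge r$ because $M'\le L$. Inclusion of the images gives $0<b'\le b$, so $r'b'\ge rb'\ge rb$, as required.

Dividing~\eqref{eq:key} by $\sqrt L$ gives $|1-\sigma|\sqrt{N/L}\le1-\sqrt\alpha\,\sigma$, and the remaining assertions follow.
\end{proof}

\subsection{Proposition~\ref{prop:out}: Outliers of the full covariance}

\begin{proof}
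In the basis above, $\widehat C=KWK$, where $K=\mathrm{diag}(\sigma I_{M'},I_{L-M'})$ and $W$ is as in Appendix~\ref{app:cited} with $n=L$. The underlying entries have one of two fixed laws, both with Gaussian tails, so $W$ has no outlier. This settles $\sigma=1$. If $\sigma<1$ and $\rho\le1$, the spectrum of $\widehat C$ lies in $[0,\|W\|]$ and $S_L$ starts at $0$, so again there is no outlier.

In the remaining cases, let $\lambda$ be the largest eigenvalue of $W$ if $\sigma>1$, and the smallest if $\sigma<1$ and $\rho>1$. Then $\lambda$ converges to the corresponding endpoint $e>0$ of $S_L$. Let $v=(v_1,v_2)$ be a unit eigenvector for $\lambda$, split into blocks of sizes $M'$ and $L-M'$. From $(W_{22}-\lambda I)v_2=-W_{21}v_1$ we get
\[
\mathrm{dist}\big(\lambda,\mathrm{spec}\,W_{22}\big)\,\|v_2\|\le\|W\|\,\|v_1\| .
\]
The extreme eigenvalues of $W_{22}$ converge to the endpoints of $S_{L-M'}$, and $e\notin S_{L-M'}$ since $\alpha>0$. As $\|W\|$ converges, there is a constant $\kappa>0$ such that $\|v_1\|\ge\kappa$ with probability tending to one. The Rayleigh quotient of $\widehat C$ at $K^{-1}v$ is
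\[
\frac{\lambda}{1+(\sigma^{-2}-1)\|v_1\|^2}.
\]
With probability tending to one, it lies above $e$ by a fixed margin if $\sigma>1$, and below $e$ by a fixed margin if $\sigma<1$. The same then holds for the largest, respectively smallest, eigenvalue of $\widehat C$.
\end{proof}

\subsection{Proposition~\ref{prop:pca}: PCA spoofing ratios}

\begin{proof}
Here $D_U$ has Gaussian measure $2^{-M'}$, and $\Q_{(U,c)}$ is the standard Gaussian conditioned on $D_U$. The product of $X$ and an independent fair sign is a standard Gaussian. The seed forged with $\psi_{\rm rand}$ is therefore standard Gaussian, whatever the observations, and it succeeds with probability exactly $2^{-M'}$ for every $N$.

For $\psi_{\rm or}$ and $N=1$, we have $s_1\hat u_1=z_1/\|z_1\|$, and the other signs remain random. Given $z_1$, the forged seed is thus a standard Gaussian $G$ conditioned on $\langle G,z_1\rangle>0$. With $z'$ an independent copy of $z_1$,
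\[
p_{\psi_{\rm or}}(1)=2\,\Prob\big[G\in D_U,\ \langle G,z_1\rangle>0\big]
=2^{1-M'}\,\Prob\big[\langle z',z_1\rangle>0\big].
\]
Write $\langle z',z_1\rangle=A+B$, where $A=\sum_iX_iX_i'$ and $B$ is the contribution of the orthogonal complement of $U$. The variable $A$ is positive and unbounded, while $B$ is symmetric and independent of $A$. Hence
\[
\Prob[A+B>0]=\tfrac12+\tfrac12\,\Prob[|B|<A]>\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:one}: One observation beats chance}

\begin{proof}
Integrals are taken over the orthogonal group $O(L)$ with its Haar probability measure. Fix a public reference key $U_0$, let $D=D_{U_0}$ and $Z\sim\Q_{(U_0,c)}$, and set
\[
f(g)=\Prob[gZ\in D]-2^{-M'} .
\]
The key $gU_0$ produces seeds distributed as $gZ$ and has decoding region $gD$. A forgery made with $hU_0$ against the true key $gU_0$ therefore beats chance by $f(g^{-1}h)$.

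We need two properties of $f$. First, $\int f=0$. Indeed, for Haar-distributed $g$, the coordinates of $U_0^\top gZ$ have no atoms, since $L\ge2$ and $Z\ne0$. Their joint law is invariant under sign changes, and changing a sign almost surely flips the corresponding bit. So the decoded word is uniform. Second, $Z$ lies almost surely in the interior of $D$, so $f(g)\to1-2^{-M'}>0$ as $g\to I$.

\emph{The estimator.} Suppose first that the key is $gU_0$ with $g$ Haar-distributed, so that Eve observes $Y=gZ$. Using a regular conditional law of $g$, define
\[
q(h,y)=\E\big[f(g^{-1}h)\mid Y=y\big].
\]
Since $|q|\le1$ and $\int q(h,y)\,dh=0$, Eve can draw $h$ with density $1+q(\cdot,Y)$ and return $hU_0$. Her advantage is
\begin{equation}\label{eq:adv}
\E\int f(g^{-1}h)\big(1+q(h,Y)\big)\,dh=\E\int q(h,Y)^2\,dh .
\end{equation}

\emph{The advantage is positive.} Suppose that~\eqref{eq:adv} vanishes. Then, for almost every $h$,
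\[
0=\E\big[q(h,Y)\big(\mathbf 1_D(Y)-2^{-M'}\big)\big]
=\int f(g)f(g^{-1}h)\,dg=(f*f)(h).
\]
So the operator $T\varphi=f*\varphi$ on $L^2(O(L))$ satisfies $T^2=0$.

Choose an operator-norm ball $B=\{g:\|g-I\|<\varepsilon\}$ on which $f>0$. It has positive measure and is invariant under inversion and conjugation. In particular, $R\varphi=\mathbf 1_B*\varphi$ commutes with $T$, and $(RT)^2=0$. Both $R$ and $T$ have bounded integral kernels, so they are Hilbert--Schmidt. Their product is therefore trace class, with
\[
\operatorname{tr}(RT)=\iint\mathbf 1_B(gh^{-1})\,f(hg^{-1})\,dg\,dh=\int_Bf>0 .
\]
But the range of $RT$ lies in its null space. In an orthonormal basis adapted to this null space and its orthogonal complement, every diagonal entry of $RT$ is zero. This is a contradiction.

\emph{Fixed keys.} Any key can be written $g_0U_0$. Eve draws an independent Haar-distributed $r$, applies the rule above to $rz_1$, and returns $r^{-1}hU_0$. Since $rg_0$ is Haar-distributed, her advantage $\E f((rg_0)^{-1}h)$ equals~\eqref{eq:adv} for every $g_0$.
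\end{proof}

\end{document}
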